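# The Cost of Dropping Concordance in Non-Stationary Non-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variational inequalities in $\mathbb R^n$ without monotonicity, where step $k$ of a method receives one value of the $k$-th approximation of the cost mapping. We count the evaluation points whose residual exceeds $\varepsilon$, for all $\varepsilon$ at once. For Lipschitz problems on a ball, with $n\ge2$ and errors small relative to $\varepsilon$, this number can be kept at $O(\varepsilon^{-(n-1)})$ if error bounds are supplied to the method. We prove that without such bounds the best exponent of a convergent method is exactly $n$. The lower estimate covers randomized methods and arbitrarily small errors. The exponent $n$ is attained by an explicit penalty method. Under a degree condition, this method also solves convex-valued problems with suitably approximated constraints.

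**Keywords** Variational inequality · Non-stationarity · Non-monotone mappings · Penalty method · Concordance of parameters · Lower complexity bounds

**Mathematics Subject Classifications** 90C33 · 47J20 · 65K15 · 65Y20

## 1 Introduction

Given a nonempty closed convex set $D\subseteq\mathbb R^n$ and a set-valued mapping $G$, the *generalized variational inequality* (GVI) asks for a point $x^*\in D$ such that

$$\exists g^*\in G(x^*),\quad \langle g^*,y-x^*\rangle\ge0\quad\forall y\in D. \tag{1}$$

The problem is *non-stationary* if $G$ and $D$ are available only through approximation sequences. Classical methods for such problems tie their parameters to the approximation errors by *concordance* rules; see, e.g., [1, 2]. For ill-posed linear equations, knowledge of the error level is indispensable [3].

Konnov [4, 5] showed that coercive finite-dimensional problems can be solved by a penalty method with neither concordance nor monotonicity. Each step of that method requires an approximate solution of another non-monotone inequality, and the total work is not estimated. This leaves two questions. Is one evaluation of each approximation enough? And what is lost by giving up concordance?

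We answer both. First we describe an explicit penalty method. Each of its steps solves a strongly convex problem approximately and takes one element of the current cost mapping. Under a degree condition weaker than coercivity, the evaluation points are bounded and all their limit points solve (1).

Next we consider Lipschitz problems on a ball, with $n\ge2$. Let $N(\varepsilon)$ be the total number of evaluation points whose residual exceeds $\varepsilon$. This is the natural measure when an approximation can be observed only at the point where the system actually operates. If the errors are small relative to $\varepsilon$, we obtain

$$N(\varepsilon)=O(\varepsilon^{-n})\ \text{ without concordance},\qquad N(\varepsilon)=O(\varepsilon^{-(n-1)})\ \text{ with known error bounds}.$$

Our main result, Theorem 4, is that the first exponent cannot be lowered by any convergent method that is not told the errors. The method may be randomized and have unlimited memory, and the errors allowed at accuracy $\varepsilon$ may be any positive function of $\varepsilon$, however small. Thus dropping concordance costs exactly one dimension.

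Projection methods for non-monotone problems usually assume that the dual (Minty) problem is solvable; see, e.g., [6]. We do not assume this. Our method adapts the refining meshes of Eaves [7] and Eaves and Saigal [8], which were designed for fixed data. For exact data, lower complexity bounds were found by Hirsch, Papadimitriou and Vavasis [9], and the sharp deterministic order $\varepsilon^{-(n-1)}$ by Chen and Deng [10]. The additional dimension found here is therefore caused by non-stationarity. Counting inaccurate steps for all accuracies at once is known in learning theory as the uniform-PAC criterion [11].

## 2 Preliminary Properties

We write $B(z,\varepsilon)$ for a closed ball, $\Pi$ for the projection onto $D$, and $\#$ for cardinality. A *K-mapping* is an upper semicontinuous mapping with nonempty convex compact values.

Let $D=V\cap W\ne\varnothing$, where $V$ and $W$ are closed and convex. We use the approximation scheme of [5], with the limit mapping required to be a K-mapping. Conditions on convergent sequences apply also to subsequences of indices.

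**(A1)** The nonempty closed convex sets $V_k$ are Mosco convergent to $V$.

**(A2)** $G$ is a K-mapping on $V$, and $G_k$ has nonempty values on $V_k$. If $y^k\in V_k$, $y^k\to y$ and $g^k\in G_k(y^k)$, then $\{g^k\}$ is bounded and its limit points lie in $G(y)$.

**(B1)** The functions $P_k:V_k\to[0,\infty)$ are convex and lower semicontinuous.

**(B2)** If $v^k\in V_k$, $v^k\to w$ and $P_k(v^k)\to0$, then $w\in W$.

**(B3)** Every point of $D$ is a limit of points $v^k\in V_k$ with $P_k(v^k)=0$.

The normal mapping [12]

$$F(z)=G(\Pi z)+z-\Pi z$$

is a K-mapping on $\mathbb R^n$, and $0\in F(z)$ implies that $\Pi z$ solves (1). Set

$$F_\varepsilon(z)=\operatorname{conv}F(B(z,\varepsilon))+B(0,\varepsilon).$$

By upper semicontinuity and convexity of the values,

$$z^k\to z,\quad\varepsilon_k\to0,\quad0\in F_{\varepsilon_k}(z^k)\quad\Longrightarrow\quad0\in F(z). \tag{2}$$

Let $\Omega$ be bounded and open, with $0\notin F(\partial\Omega)$. The continuous selections of $F_\varepsilon$ on $\overline\Omega$ form a nonempty convex set. For small $\varepsilon$ they do not vanish on $\partial\Omega$, by (2). Hence they share one Brouwer degree, denoted by $\deg(F,\Omega)$; see [13]. We use the following condition.

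**(C)** There is a bounded open set $\Omega$ with $0\notin F(\partial\Omega)$ and $\deg(F,\Omega)\ne0$.

**Proposition 1** *Let $G$ be a K-mapping. Suppose there are $\bar v\in D$ and $\rho>0$ such that $\langle g,x-\bar v\rangle>0$ whenever $x\in D$, $\|x-\bar v\|>\rho$ and $g\in G(x)$. Then **(C)** holds. In particular, it holds if $D$ is bounded.*

*Proof* For $t\in[0,1]$, the mapping $(1-t)F(z)+t(z-\bar v)$ is the normal mapping of $(1-t)G(x)+t(x-\bar v)$. Testing the corresponding GVI with $y=\bar v$ shows that its zeros satisfy $\|\Pi z-\bar v\|\le\rho$. Since $G$ is bounded on bounded sets, these zeros are bounded uniformly in $t$. By homotopy invariance, $F$ has degree one on a large ball. □

Fix arbitrary sequences $\tau_k>0$ and $\nu_k\ge0$ with $\tau_k\to\infty$ and $\nu_k\to0$. *Step $k$ at a point $z^k$* finds $x^k\in V_k$ such that

$$\tau_kP_k(x^k)+\tfrac12\|x^k-z^k\|^2\le\tau_kP_k(v)+\tfrac12\|v-z^k\|^2+\nu_k\quad\forall v\in V_k, \tag{3}$$

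takes one element $g^k\in G_k(x^k)$, and returns $f^k=g^k+z^k-x^k$. The error of this step is

$$\omega_k=\inf\{\varepsilon>0\mid f^k\in F_\varepsilon(z^k)\}.$$

**Proposition 2** *Suppose **(A1)–(A2)** and **(B1)–(B3)** hold. Along any bounded subsequence of $\{z^k\}$, we have $x^k-\Pi z^k\to0$ and $\omega_k\to0$.*

*Proof* We may assume $z^k\to z$. Take $v^k\to\Pi z$ from **(B3)** and put $v=v^k$ in (3). Then $\{x^k\}$ is bounded, $P_k(x^k)\to0$, and every limit point $x$ satisfies $\|x-z\|\le\|\Pi z-z\|$. By **(A1)** and **(B2)** we have $x\in D$, so $x=\Pi z$. Now **(A2)** gives $\operatorname{dist}(f^k,F(z))\to0$, whence $\omega_k\to0$. □

We also need Hopf's extension theorem [14, Section 5.1]. Applied to a smooth connected subdomain containing the zeros, and followed by smoothing, it takes this form.

**Proposition 3** *Let $U\subset\mathbb R^n$, $n\ge2$, be bounded, open and connected. Let $T:\overline U\to\mathbb R^n$ be continuous and nonzero on $\partial U$, with $\deg(T,U)=0$. Then $T+\chi$ has no zeros for some smooth mapping $\chi$ with compact support in $U$.*

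Small changes of $\chi$ are harmless, so it can be taken from a fixed countable family. We always take the first suitable member, which makes the choice measurable.

## 3 Explicit Penalty Method

A *node of level $j$* is a pair $(j,z)$ with $z\in2^{-j}\mathbb Z^n$. A *cell of level $j$* is a closed elementary cube of this lattice. Its nodes are the nodes of levels $j$ and $j+1$ located in it.

To *label* a node $(j,z)$ means to perform the next step $k$ at $z^k=z$ and to attach $f^k$ to the node. A cell is *marked* if the convex hull of the labels already attached to its nodes contains $0$.

Choose a sequence $\{R_s\}$ of positive integers in which every positive integer occurs infinitely often.

**Method (EPM).** Start with stage $s=1$. Stage $s$ uses only nodes and cells of levels $j\ge s$ in the cube $Q_s=[-R_s,R_s]^n$.

1. Erase all labels, and label all nodes of level $s$.
2. While some marked cell has an unlabelled node, label one such node.
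3. Pass to stage $s+1$.

The method uses no information on the errors.

**Proposition 4** *Suppose stage $s$ ends. Assign arbitrary vectors to its unlabelled nodes. Let $H(\cdot,j)$ be the piecewise multilinear interpolant of the values of level $j$, and let $H(z,\cdot)$ be affine on each $[j,j+1]$. If $\Omega\subset Q_s$ is open and $H\ne0$ on $\partial\Omega\times[s,\infty)$, then $\deg(H(\cdot,s),\Omega)=0$.*

*Proof* Associate with each cell $S$ of level $j$ the prism $S\times[j,j+1]$. Let $X$ be the set of zeros of $H$ in the prisms of marked cells. There are finitely many marked cells, so $X$ is compact. All nodes of level $s$ are labelled, so $X$ contains all zeros $(z,s)$.

Let $(z,t)\in X$. The value $H(z,t)=0$ is a convex combination of node values. The nodes with positive weight belong to every cell whose prism contains $(z,t)$. One of these cells is marked, and it is fully labelled because the stage has ended. Hence all of these cells are marked. Thus $X$ is also relatively open in the zero set of $H$.

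Consequently, some bounded relatively open subset of $\Omega\times[s,\infty)$ contains all zeros lying in $\Omega\times\{s\}$ and has no zeros on its boundary. By general homotopy invariance, the degree of $H(\cdot,t)$ on its sections is independent of $t$. These sections are empty for large $t$. □

**Theorem 1** *Suppose **(A1)–(A2)**, **(B1)–(B3)** and **(C)** hold. Then (EPM) enters only finitely many stages, the sequence $\{x^k\}$ is bounded, and all its limit points solve GVI* (1).

*Proof* Take $\Omega$ from **(C)**, take $\varepsilon$ as in the definition of its degree, and choose an integer $R$ with $\Omega\subset[-R,R]^n$. Suppose every stage ends. By Proposition 2, some stage with $R_s=R$ has $\sqrt n\,2^{-s}<\varepsilon/2$ and $\omega_k<\varepsilon/2$ at all its steps. Give each unlabelled node $(j,z)$ a value from $F(z)$. Then $H(z,t)\in F_\varepsilon(z)$ everywhere, and Proposition 4 contradicts **(C)**.

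So some stage never ends. Hence $\{z^k\}$ is bounded, $x^k-\Pi z^k\to0$ and $\omega_k\to0$. In this stage each node is labelled at most once, and each level is finite. Therefore the level of the marked cell causing step $k$ tends to infinity, and so does the smallest index of a label in that cell. It follows that $0\in F_{\varepsilon_k}(z^k)$ with $\varepsilon_k\to0$. It remains to apply (2). □

## 4 Accuracy Estimates

We first count the inaccurate steps of (EPM) in the set-valued case.

**Theorem 2** *Suppose $\sup_k\|g^k-x^k\|<R_1$. Then, for every $\varepsilon\in(0,1]$, (EPM) satisfies*

$$\#\{k\mid0\notin F_\varepsilon(z^k)\}\le C\left(\varepsilon^{-n}+\#\{k\mid\omega_k\ge\varepsilon/2\}\right),$$

*where $C$ depends only on $n$ and $R_1$.*

*Proof* Suppose stage 1 ends, and give each unlabelled node $(j,z)$ the value $z$. Multilinear interpolation reproduces the identity, so $\|H(z,t)-z\|<R_1$. Thus $H(\cdot,t)$ has no zeros on $\partial Q_1$ and has degree one, contrary to Proposition 4. Hence stage 1 never ends.

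There are at most $C\varepsilon^{-n}$ nodes of the levels $j$ with $\sqrt n\,2^{1-j}>\varepsilon/2$. Any other labelled node $(j,z)$ belongs to a marked cell of diameter at most $\varepsilon/2$. If all labels of this cell have errors below $\varepsilon/2$, then $0\in F_\varepsilon(z)$. Finally, each node shares a cell with at most $C$ nodes. □

From now on, $n\ge2$ and $D=B(0,1)$ is known exactly. Let $\mathcal G$ be the class of 1-Lipschitz mappings $D\to B(0,1)$. We assume that $G,G_k\in\mathcal G$ and

$$\|G_k-G\|:=\max_{x\in D}\|G_k(x)-G(x)\|\le\delta_k.$$

For a sequence of evaluation points $x^k\in D$, set

$$r_G(x)=\|x-\Pi(x-G(x))\|,\qquad N(\varepsilon)=\#\{k\mid r_G(x^k)>\varepsilon\}.$$

The residual $r_G$ is continuous and vanishes exactly at the solutions. The mapping $F$ is now 2-Lipschitz, $\|F(z)-z\|\le2$, and $r_G(\Pi z)\le\|F(z)\|$.

Run (EPM) with $V_k=D$, $P_k=0$, $\nu_k=0$ and $R_1=3$. Then $x^k=\Pi z^k$ and $\omega_k\le\delta_k$. Also, $0\in F_\varepsilon(z)$ implies $\|F(z)\|\le3\varepsilon$. Theorem 2 therefore gives

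$$N(\varepsilon)\le C\left(\varepsilon^{-n}+\#\{k\mid\delta_k\ge\varepsilon/6\}\right)\quad\forall\varepsilon\in(0,1]. \tag{4}$$

With concordance one can do better, by adapting the classical degree bisection; cf. [10, 15].

**Theorem 3** *Let $n\ge2$ and $G,G_k\in\mathcal G$. There is a deterministic method which receives $G_k(x^k)$ and $\delta_k$ at step $k$ and satisfies*

$$N(\varepsilon)\le C\left(\varepsilon^{-(n-1)}+\#\{k\mid\delta_k>\varepsilon/8\}\right)\quad\forall\varepsilon\in(0,1],$$

*where $C$ depends only on $n$.*

*Proof* We use the same steps, so $\|f^k-F(z^k)\|\le\delta_k$. We maintain a cube $Q$ on which $F$ has nonzero degree, starting with $[-3,3]^n$. In each round, divide $Q$ into $2^n$ equal cubes and put all their facets in a list.

Take a piece $S$ from the list, and let $d$ be its diameter. Perform steps at its center until $\delta_k\le d$. Then

$$\|F(z)-f^k\|\le2d\quad\forall z\in S. \tag{5}$$

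If $\|f^k\|>2d$, accept $S$. Otherwise $\|F\|\le4d$ on $S$, and we add to the list its $2^{n-1}$ parts of diameter $d/2$.

Suppose the list becomes empty. The continuous mappings satisfying (5) on all accepted pieces form a convex set and do not vanish on these pieces. Hence the data determine the degree of $F$ on each of the $2^n$ cubes. One of these degrees is nonzero, and the next round uses that cube.

On every examined piece of diameter $d$ we have $\|F\|\le8d$. For a part of a divided piece this was just shown. For an initial facet it holds because $Q$ contains a zero and has diameter at most $4d$. So $r_G(x^k)>\varepsilon$ requires $d>\varepsilon/8$. Round $i$ has at most $C(2^{-i}/\varepsilon)^{n-1}$ such pieces, and on each of them all steps except at most one have $\delta_k>\varepsilon/8$. Summing over $i$ completes the proof. □

For deterministic methods the order $\varepsilon^{-(n-1)}$ is optimal even with exact data. Indeed, by [10], this many evaluations are needed to find an $\varepsilon$-fixed point of a Lipschitz self-mapping $f$ of a cube $Q$. Place $Q$ in $D$ and let $\Pi_Q$ be the projection onto it. That problem then reduces to ours with $G(x)=c\,(x-f(\Pi_Qx))$ for a small $c>0$.

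## 5 Auxiliary Mappings

We now build mappings whose norm is small only near a known set and a hidden curve of dimension $q<n$. Any advance along this curve, by short or long steps, will have to be paid for by the $q$-th powers of the observed norms. Hidden random paths were used for lower bounds by Aldous [16], and vector fields carried by paths in [9]. Here the path must be hidden at all scales simultaneously.

Fix $q\in(1,n)$ and put $\alpha=1/q$. All constants in this section depend only on $n$ and $q$. Let $\mathbf e$ be the last coordinate vector.

Assouad [17, Section 4] proved that, for $1/n<\alpha<1$, the interval $[0,1]$ with the metric $|s-t|^\alpha$ has a bi-Lipschitz embedding in $\mathbb R^n$. Take a subarc starting at a point where the last coordinate is smallest, then translate and rescale. We get a curve $\gamma_0:[0,1]\to\mathbb R^n$ and a number $a\in(0,1/8]$ such that $\gamma_0(0)=0$, $\langle\gamma_0(t),\mathbf e\rangle\ge0$ and

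$$2a|s-t|^\alpha\le\|\gamma_0(s)-\gamma_0(t)\|\le\tfrac14|s-t|^\alpha.$$

Let $\psi(t)=\max\{0,1-\operatorname{dist}(t,[0,1])\}$ and $\psi_{ji}(t)=\psi(2^jt-i)$. Define the random curve

$$\gamma(t)=\gamma_0(t)+\sum_{j\ge1}\sum_{i=1}^{2^j}2^{-j\alpha}\psi_{ji}(t)\,\xi_{ji},$$

where the $\xi_{ji}$ are independent and uniformly distributed in $B(0,\kappa)$. The increment of the double sum between $s$ and $t$ is at most

$$6\kappa\sum_j2^{-j\alpha}\min\{1,2^j|s-t|\}\le C\kappa|s-t|^\alpha.$$

We fix $\kappa>0$ with $C\kappa\le a$. Put

$$\Sigma_t=\{x\mid\|x\|\ge1\}\cup\{-\lambda\mathbf e\mid\lambda\ge0\}\cup\gamma[0,t].$$

These sets are connected, since $\gamma(0)=0$. For every realization and all $s\ge t$,

$$\|\gamma(s)-\gamma(t)\|\le\tfrac12(s-t)^\alpha,\qquad\operatorname{dist}(\gamma(s),\Sigma_t)\ge a(s-t)^\alpha. \tag{6}$$

Let $\mathcal I_t$ be the collection of those $\xi_{ji}$ for which $\psi_{ji}$ does not vanish identically on $[0,t]$. It determines $\gamma$ on $[0,t]$.

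**Proposition 5** *There is a constant $L\ge1$ such that, for every sufficiently small $\eta>0$, one can assign to each realization a mapping $T:\mathbb R^n\to B(0,1)$ with the following properties.*

(i) *$T$ is $L/\eta$-Lipschitz. It equals $\mathbf e$ at points farther than $L\eta$ from $\gamma[1/2,1]$. It has norm one at points farther than $L\eta$ from both $\gamma(1/2)$ and $\gamma(1)$.*

(ii) *Its only zeros are $\gamma(1/2)$ and a point $\zeta\in B(\gamma(1),L\eta)$, and its index at $\zeta$ is one.*

(iii) *If two realizations agree on $[0,t]$, where $t\ge1/2$, and $x$ is farther than $L\eta$ from both tails $\gamma[t,1]$, then they give the same value $T(x)$.*

*Proof* Tile $\mathbb R^n$ by cubes of side $\eta$, one of them centered at $\gamma(1/2)$. Sample $\gamma$ at the times $\min\{1,1/2+l\eta^q\}$, $l=0,1,\dots$. By a fixed rule, choose cubes containing the samples, and join consecutive ones by shortest walks through common facets. Assign to each visit of the resulting walk the latest sample time reached. A cube visited at time $t$ lies within $C\eta$ of $\gamma(t)$. By (6), the times of two visits to one cube differ by at most $C\eta^q$.

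Erase the loops: let $S_0$ be the first cube, and let $S_{l+1}$ be the cube following the last visit to $S_l$. This gives a chain of distinct cubes $S_0,\dots,S_\ell$, with $\ell\ge2$ for small $\eta$.

In each intermediate cube, join the centers of the entry and exit facets by a segment or a quarter circle normal to these facets. Carry an orthonormal normal frame $v_1,\dots,v_{n-1}$ along the resulting line $\Gamma$ by the corresponding translations and rotations. The points

$$\Gamma+\frac\eta4\sum_iy_iv_i,\qquad y\in\mathbb R^{n-1},\ \|y\|\le1,$$

form a tube. Its part in each cube is a cylinder or a quarter of a solid torus, and meets the boundary of the cube only in its two end discs. On the tube put

$$T=\left(\frac{\sin(\pi\|y\|)}{\|y\|}\,y,\ -\cos(\pi\|y\|)\right).$$

At all other points outside the interiors of $S_0$ and $S_\ell$, put $T=\mathbf e$. Extend $T$ into these two cubes linearly along the rays from their centers, with value zero at the centers. This gives (i) and the two zeros.

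On $\partial S_\ell$, the value $-\mathbf e$ is regular and is taken once. So the index at $\zeta$ is $\pm1$. Its sign is determined by the orientation of the frame together with the tangent, which is constant along $\Gamma$. We choose the initial orientation so that the sign is positive. This gives (ii).

In (iii), the two walks coincide up to the last sample time not exceeding $t$. The chains coincide up to the first chain cube which either walk visits from that moment on. All visits to this cube have times at least $t-C\eta^q$. Hence this cube and all later cubes of either chain lie within $L\eta$ of the corresponding tail, if $L$ is large enough. Elsewhere the two mappings agree. □

For $u\in\{0,1/2\}$, define

$$h_u(x)=\min\bigl\{\operatorname{dist}(x,\Sigma_u),\ \max\{\operatorname{dist}(x,\Sigma_1),\eta\}\bigr\},\qquad\Phi_u=h_uT_u,$$

where $T_0\equiv\mathbf e$ and $T_{1/2}=T$. We call $\Phi_0$ the *passive* mapping, $\Phi_{1/2}$ the *active* mapping, and $\eta$ the *floor*.

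The function $h_u$ is 1-Lipschitz, is at most one, and vanishes exactly on $\Sigma_u$. Where $T\ne\mathbf e$, we have $h_u\le L\eta$. Hence both mappings are $(1+L^2)$-Lipschitz. With $\Phi_*(x)=\operatorname{dist}(x,\Sigma_1)\mathbf e$, the definitions also give

$$\|\Phi_u(x)-\Phi_*(x)\|\le2L\eta,\qquad\Phi_{1/2}(x)=\Phi_*(x)\ \text{ if }\operatorname{dist}(x,\gamma[1/2,1])>L\eta. \tag{7}$$

Define the *charge* of a point by $w(x)=\|\Phi_u(x)\|^q$ if $\|\Phi_u(x)\|\ge\eta$, and $w(x)=0$ otherwise. The next proposition shows that the expected charge of an evaluation controls how much of the curve must be disclosed to answer it.

**Proposition 6** *There are $c_0>0$ and $\eta_0\in(0,a/(16L))$ with the following property. Let $\eta\le\eta_0$, $u\in\{0,1/2\}$, $t\in[u+1/8,u+1/4]$ and $\|x\|\le1$. Then $x$ and $\mathcal I_t$ determine a number $t'\in[t,1]$ such that:*

(i) *$h_u(x)$ and $T_u(x)$ are determined by $\mathcal I_{t'}$;*

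(ii) *if $t'\le u+1/4$, then $\operatorname{dist}(x,\gamma[u+1/2,1])\ge a/8$;*

(iii) *$\mathbb E[w(x)\mid\mathcal I_t]\ge c_0(t'-t)$.*

*Proof* A constant $\sigma\in(0,a/4]$ will be chosen below. Put $L_1=2L/\sigma$, and take $\eta_0$ so small that Proposition 5 applies and $(L+L_1)\eta_0<a/8$. Let

$$d=\max\{\|x-\gamma(t)\|,L_1\eta\}.$$

If $d>L_1\eta$ and $\operatorname{dist}(x,\Sigma_t)\le ad/4$, set $t'=t$. Otherwise set $t'=\min\{1,t+(2d/a)^q\}$.

We claim that, if $t'<1$, every realization compatible with $\mathcal I_t$ satisfies

$$\|x-\gamma(s)\|\ge\max\{\operatorname{dist}(x,\Sigma_t),2L\eta\}\quad\forall s\in[t',1]. \tag{8}$$

Consider the first case. If $\|\gamma(s)-\gamma(t)\|\le d/2$, then $\|x-\gamma(s)\|\ge d/2$. If not, (6) gives $\operatorname{dist}(\gamma(s),\Sigma_t)\ge ad/2$, so $\|x-\gamma(s)\|\ge ad/4$. Either bound implies (8). In the second case, (6) gives $\|\gamma(s)-\gamma(t)\|\ge2d$. So $\|x-\gamma(s)\|\ge d$, and (8) follows again.

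Assertion (i) is trivial if $t'=1$, and otherwise follows from (8) and Proposition 5(iii). For (ii), take $s\ge u+1/2$. By (6) and (8),

$$a/4\le\operatorname{dist}(\gamma(s),\Sigma_t)\le2\|x-\gamma(s)\|.$$

For (iii), it suffices to prove $\mathbb E[w(x)\mid\mathcal I_t]\ge cd^q$ in the second case. Suppose first that $d=L_1\eta$. The point $\gamma(t)$ is at distance at least $a/8$ from $\Sigma_u$ and from $\gamma(1)$. So $x$ is farther than $L\eta$ from both. Hence $h_u(x)\ge\eta$, $\|T_u(x)\|=1$ and $w(x)\ge(d/L_1)^q$.

Now suppose that $d=\|x-\gamma(t)\|>L_1\eta$ and $\operatorname{dist}(x,\Sigma_t)>ad/4$. Note that $d\le3/2$. By (6), every $s\ge t$ with $\|x-\gamma(s)\|<d/2$ lies in

$$I=\bigl[t+(d/2)^q,\ t+(2d/a)^q\bigr]\cap[0,1].$$

Choose $j$ with $2^{-j}\le\frac12(d/2)^q<2^{1-j}$. At most $C$ intervals $2^{-j}[i,i+1]\subset[0,1]$ meet $I$. For each of them $2^{-j}(i-1)\ge t$, so $\xi_{ji}$ does not belong to $\mathcal I_t$.

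Fix one such interval and condition on all coefficients except $\xi_{ji}$. Since $\psi_{ji}=1$ on the interval, the corresponding arc of $\gamma$ is a fixed arc translated by a random vector. This vector is uniform in a ball of radius $\kappa2^{-j\alpha}\ge cd$. By (6), the arc is covered by $C\sigma^{-q}$ balls of radius $\sigma d$. Comparing volumes, we see that it comes within $\sigma d$ of $x$ with probability at most $C\sigma^{n-q}$.

Since $q<n$, we can choose $\sigma$ so that these probabilities sum to at most $1/2$. Then, with conditional probability at least $1/2$,

$$\operatorname{dist}(x,\Sigma_1)\ge\sigma d>2L\eta.$$

On this event $T_u(x)=\mathbf e$ and $w(x)\ge(\sigma d)^q$. □

## 6 Lower Estimate for Methods without Concordance

A *method without concordance* chooses $x^k\in D$ as a measurable function of the previous answers and a random seed, and receives the answer $G_k(x^k)$. The mappings $G,G_k\in\mathcal G$ are fixed in advance, independently of the seed.

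We call the method *convergent* if $r_G(x^k)\to0$ almost surely whenever $G_k=G$ for all large $k$. We say that it *has exponent $p>0$* if there are a number $A$ and a function $\theta:(0,1]\to(0,\infty)$ such that, for all $\varepsilon\in(0,1]$ and all $G,G_k\in\mathcal G$,

$$\sup_k\|G_k-G\|\le\theta(\varepsilon)\quad\Longrightarrow\quad\mathbb E\,N(\varepsilon)\le A\varepsilon^{-p}. \tag{9}$$

We can now prove the main result.

**Theorem 4** *Let $n\ge2$. A convergent method without concordance having exponent $p$ on the class $\mathcal G$ exists if and only if $p\ge n$.*

*Proof* By (4), (EPM) is convergent and has exponent $n$, with $\theta(\varepsilon)=\varepsilon/7$.

Suppose a convergent method has exponent $p<n$. Fix $q$ with $\max\{p,1\}<q<n$. We use very small changes of the data to move the solution through many copies of the construction of Section 5. Convergence forces the method to pay a charge in each copy, whereas (9) limits the total charge.

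*Step 1: the scales.* For small $\rho>0$, choose $m\ge c\rho^{-n}$ disjoint balls $B_i=B(b_i,\rho)\subset B(0,1/2)$. Give each ball an independent curve $\gamma_i$ in the local coordinates $(x-b_i)/\rho$. Distances to $\gamma_i$ are measured in these coordinates. Put $\mu=\rho/(6+6L^2)$.

Starting from the largest, choose powers of two

$$\beta<\eta_1<\eta_1'<\eta_2<\dots<\eta_m<\eta_m'\le\eta_0$$

such that any two consecutive members $\eta<\tilde\eta$ of this list satisfy

$$6L\mu\eta\le\min\{\mu\varepsilon/4,\ \theta(\mu\varepsilon/2)\}\quad\text{for all powers of two }\varepsilon\in[\tilde\eta,1]. \tag{10}$$

Each choice involves finitely many conditions. In particular, $\eta\le\tilde\eta/(24L)$.

*Step 2: the mappings.* Let $G^0$ vanish outside the balls, and let it equal $\mu$ times the passive mapping with floor $\eta_i$ in each $B_i$.

Fix $i$, and replace the passive mapping in $B_i$ by the active one with floor $\eta_i'$. Write the resulting mapping on $D$ as $\mu hT$, where $h=0$ outside the balls and $T=\mathbf e$ outside $B_i$. Its zeros are the connected set $\{h=0\}$ and the point $\zeta_i$ from Proposition 5. We now perturb it so that $\zeta_i$ becomes the only solution.

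Since $\beta$ is smaller than all floors, the set $U=\{x\in\operatorname{int}D\mid h(x)<\beta\}$ is the $\beta\rho$-neighborhood of $\{h=0\}$ in $\operatorname{int}D$. It is open and connected, contains $\gamma_i(1/2)$, and depends only on $\gamma_i[0,1/2]$. Its distance from $\gamma_i[5/8,1]$ is at least $a/8-\beta>L\eta_i'$. Hence $\zeta_i\notin\overline U$, and $T$ is determined on $\overline U$ by the collection $\mathcal I_{5/8}$ of $\gamma_i$.

Change $T$ in the shell $3/4\le\|x\|\le1$, in a fixed Lipschitz way, so that it equals $x$ on $\partial D$. Its degree on $\operatorname{int}D$ is then one, as is its index at $\zeta_i$. So its degree on $U$ is zero. Proposition 3 yields a Lipschitz mapping $T'$ which equals $T$ on $\{h\ge\beta\}$, equals $x$ on $\partial D$, and vanishes only at $\zeta_i$. Set

$$G^i=\mu\bigl(\max\{h-\beta,0\}+\beta'\bigr)T'=\mu\max\{h-\beta,0\}\,T+\mu\beta'T'.$$

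The first term on the right is $1/6$-Lipschitz. Choose $\beta'>0$, depending only on $\mathcal I_{5/8}$ of $\gamma_i$, so small that $G^i$ is $1/3$-Lipschitz and

$$\|G^i-\mu hT\|\le2\mu\beta. \tag{11}$$

On $\partial D$, the vector $G^i(x)$ is a positive multiple of $x$. Thus $\zeta_i$ is the unique solution of (1) for $G^i$. The value $G^i(x)$ is determined by $h(x)$, $T(x)$ and $\mathcal I_{5/8}$ of $\gamma_i$.

All of $G^0,\dots,G^m$ have norm at most $1/2$, so their residuals equal their norms at points of $B(0,1/2)$. By (7), (10) and (11),

$$\|G^i-G^0\|\le3L\mu\eta_i', \tag{12}$$

$$\|G^i(x)-G^0(x)\|\le3L\mu\eta_i\quad\text{if }\operatorname{dist}(x,\gamma_i[1/2,1])\ge a/8. \tag{13}$$

*Step 3: the main run.* We choose non-random integers $0=k_0<k_1<\dots<k_m$ and use $G_k=G^i$ in *phase $i$*, that is, for $k_{i-1}<k\le k_i$.

Suppose $k_{i-1}$ is chosen. If $G^i$ were used forever after it, the iterates would converge to $\zeta_i$ almost surely, for every realization of the curves. Hence we can choose $k_i$ so that the event

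$$\mathcal E_i=\{\text{some iterate of phase $i$ is closer than $a/8$ to }\gamma_i(1)\}$$

has probability at least $1/2$ with respect to the curves and the seed.

*Step 4: the total charge is large.* Fix $i$, and condition on the seed and on all other curves. We disclose the coefficients of $\gamma_i$ gradually, starting with $t=1/8$ and $\mathcal I_{1/8}$.

Before phase $i$, whenever $x^k\in B_i$, apply Proposition 6 with $u=0$ and $\eta=\eta_i$. Record the charge $w(x^k)$, replace $t$ by $t'$, and disclose $\mathcal I_{t'}$. Stop permanently if $t>1/4$.

If we have not stopped when phase $i$ begins, set $t=5/8$ and disclose $\mathcal I_{5/8}$. Proceed in the same way during phase $i$, now with $u=1/2$ and $\eta=\eta_i'$, and stop if $t>3/4$.

By Proposition 6(i) and Step 2, all answers received before stopping are determined by the disclosed coefficients. So are the next iterate and the next value $t'$. The undisclosed coefficients therefore retain their independent uniform distributions, and Proposition 6(iii) applies at every recorded step.

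By Proposition 6(ii), on $\mathcal E_i$ one of the two stopping conditions occurs. In that case the increments $t'-t$ sum to at least $1/8$. Thus the expected charge recorded in $B_i$ is at least $c_0/16$. The total recorded charge $Z$ satisfies

$$\mathbb EZ\ge c_0m/16\ge c\rho^{-n}. \tag{14}$$

*Step 5: the total charge is small.* Fix a power of two $\varepsilon\le1$. Let $M_\varepsilon$ be the number of recorded steps with charge in $[\varepsilon^q,(2\varepsilon)^q)$. We show that

$$\mathbb EM_\varepsilon\le2A(\mu\varepsilon/2)^{-p}. \tag{15}$$

At such a step the floor is a power of two smaller than $2\varepsilon$, so it is at most $\varepsilon$. By (10) and (11), we also have $\|G_k(x^k)\|>3\mu\varepsilon/4$.

We may assume $\eta_1\le\varepsilon$. Let $j$ be the largest index with $\eta_j\le\varepsilon$. The steps in question are recorded in $B_1,\dots,B_j$ and are of two kinds. Those of the first kind precede phase $j$. Those of the second kind are recorded in $B_j$ during phase $j$, and they exist only if $\eta_j'\le\varepsilon$. We fix all the curves and estimate each kind by a comparison run with the same seed.

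For the first kind, we may assume $j\ge2$. Take $G^0$ as the limit mapping, keep $G_k$ for $k\le k_{j-1}$, and use $G^0$ afterwards. By (12) and (10), all errors are at most

$$3L\mu\eta_{j-1}'\le\min\{\mu\varepsilon/4,\ \theta(\mu\varepsilon/2)\}.$$

Every step of the first kind also occurs in this run and has $r_{G^0}(x^k)>\mu\varepsilon/2$. By (9), the expected number of these steps is at most $A(\mu\varepsilon/2)^{-p}$.

For the second kind, let $\Lambda$ be the projection onto $B(0,6L\mu\eta_j)$. Take $G^j$ as the limit mapping and use the approximations

$$\tilde G_k=G^j+\Lambda\circ(G_k-G^j)\quad(k\le k_{j-1}),\qquad\tilde G_k=G^j\quad(k>k_{j-1}).$$

They are 1-Lipschitz, and their values lie on the segments joining $G^j(x)$ and $G_k(x)$. So they belong to $\mathcal G$. Since $\eta_j'\le\varepsilon$, their errors are at most $\theta(\mu\varepsilon/2)$ by (10).

Suppose a step of the second kind occurs. Then the disclosure of $\gamma_j$ did not stop before phase $j$. By Proposition 6(ii), all iterates before that phase are at distance at least $a/8$ from $\gamma_j[1/2,1]$. At these points, (12) and (13) give

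$$\|G_k(x^k)-G^j(x^k)\|\le3L\mu\eta_{j-1}'+3L\mu\eta_j\le6L\mu\eta_j,$$

so $\tilde G_k(x^k)=G_k(x^k)$. By induction on $k$, the comparison run coincides with the main run through phase $j$. Every step of the second kind has $r_{G^j}(x^k)>\mu\varepsilon/2$. Applying (9) again and averaging over the curves, we obtain (15).

All charges are at most one. Since $q>p$, summation over $\varepsilon=1,\frac12,\frac14,\dots$ gives

$$\mathbb EZ\le\sum_\varepsilon(2\varepsilon)^q\,2A(\mu\varepsilon/2)^{-p}\le C'\rho^{-p},$$

where $C'$ does not depend on $\rho$. As $p<n$, this contradicts (14) for small $\rho$. □

*Remark 1* The proof uses (9) only for sequences with $G_k=G$ for all large $k$. So the lower estimate holds even if the data are known to become exact after finitely many steps, provided that this number of steps is unknown.

*Remark 2* Theorem 4 determines the exponent, but it does not exclude an improvement of (4) by, say, a logarithmic factor. It concerns all evaluation points and all accuracies together, and it makes no claim about finding one point with one prescribed accuracy. The constants in Theorems 2 and 3 grow rapidly with $n$.
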